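# Sparse Grids under Discounting: The Effective Dimension of Reinforcement Learning in Continuous-Space MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a generative model are needed to learn an $\varepsilon$-optimal policy when the optimal action-value function has mixed smoothness $r$, the assumption behind sparse grids. We write this number as $\varepsilon^{-2-d_{\rm eff}/r}$. For every fixed finite horizon, $d_{\rm eff}=1$, as in regression. Discounted problems behave differently. With state dimension $d_S$, action dimension $1\le d_A\le d_S$ and discount $\gamma\ge1/2$, we prove that

$$d_{\rm eff}\asymp\min\Big\{d_S,\ \sqrt{d_Sd_A/(1-\gamma)}\Big\}$$

up to absolute constants. For $\gamma$ close to one, the state dimension returns in full: $d_S\le d_{\rm eff}\le d_S+d_A$. With finitely many actions, $d_{\rm eff}=1$ for every discount, but the best exponent compatible with polynomial dependence on $1/(1-\gamma)$ is exactly $2+d_S/r$. The upper bounds combine lookahead with a sparse de la Vallée Poussin operator whose Lebesgue constant is dimension-free. The exact lower bound embeds an interactive proof about a hidden polynomial into the Bellman equation.

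## 1. Introduction

In *reinforcement learning* (RL) with a generative model, an agent queries a simulator of a Markov decision process (MDP) and must return an $\varepsilon$-optimal policy. The number of queries it needs is the *sample complexity*. On continuous spaces, Maran, Metelli, Papini and Restelli (2024) obtained the optimal rate $\widetilde{\mathcal O}(\varepsilon^{-2-d/r})$ for finite-horizon MDPs whose Bellman operator preserves $r$ derivatives. Here $d$ is the dimension of the state-action space. Their algorithm projects by convolution with a de la Vallée Poussin kernel. The rate is useful only when $r$ is comparable to $d$.

The classical way to remove $d$ from such an exponent is *mixed smoothness*, which bounds the derivatives of order up to $r$ in each variable simultaneously. Such functions are recovered to accuracy $\varepsilon$ from a *sparse grid* of $\widetilde{\mathcal O}(\varepsilon^{-1/r})$ points (Smolyak, 1963; Dũng, Temlyakov and Ullrich, 2018). Sparse grids are therefore a standard tool for dynamic models in economics (Krueger and Kubler, 2004; Brumm and Scheidegger, 2017). However, a value function cannot be sampled directly, since it is defined by a fixed-point equation. We ask whether a value function that a sparse grid can *represent* can also be *learned* at the sparse-grid rate.

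Existing results do not decide this. Fitted value iteration converges when the fitting step expands errors by less than $1/\gamma$ (Gordon, 1995; Tsitsiklis and Van Roy, 1996), a condition that sparse grids violate. That says nothing about other algorithms. Weisz, Amortila and Szepesvári (2021) and Weisz, Szepesvári and György (2022) proved exponential lower bounds for linear optimal value functions, but with features designed for the purpose. Planners that work on arbitrary state spaces need finitely many actions, have exponents that deteriorate with the discount, and serve one state at a time (Kearns, Mansour and Ng, 2002; Beck et al., 2023). Recent results on the cost at a single state assume regularity of the rewards or transitions (arXiv:2612.24076; arXiv:2612.32437).

**Our contribution.** We answer the question when mixed smoothness is assumed of $Q^*$ alone. The table gives the number that replaces $d$ in the exponent, with $H=1/(1-\gamma)$.

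| Setting | Effective dimension | Theorem |
|---|---|---|
| Fixed finite horizon | $1$ | 2 |
| Finite actions, fixed $\gamma$ | $1$ | 2 |
| $1\le d_A\le d_S$, fixed $\gamma\ge1/2$ | $\Theta(\min\{d_S,\sqrt{d_Sd_AH}\})$ | 3 |
| $d_A\ge1$, fixed $\gamma$ close to one | between $d_S$ and $d_S+d_A$ | 4 |
| Finite actions, cost polynomial in $H$ | $d_S$ | 5 |

The third row is the main result. A full state grid has dimension $d_S$, and a search over $H$ consecutive actions has dimension $d_AH$. When $d_AH\le d_S$, the effective dimension is their geometric mean. Even a single scalar action at $\gamma=1/2$ forces an exponent that grows like $\sqrt{d_S}$.

**Remark 1.** Except in Theorem 5, the dimensions, $r$ and $\gamma$ are fixed while $\varepsilon\to0$. Multiplicative constants and powers of logarithms may depend on them. We count simulator calls, not arithmetic operations.

## 2. Preliminaries

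We consider a discounted MDP with state space $\mathcal S=\mathbb T^{d_S}$, where $\mathbb T=\mathbb R/\mathbb Z$ and $d_S\ge1$. The action space $\mathcal A$ is either $\mathbb T^{d_A}$ or a finite set with at least two elements. In the latter case we put $d_A=0$. Let $d=d_S+d_A$. A query $(s,a)$ returns a reward in $[-1,1]$ with mean $R(s,a)$ and a next state drawn from $p(\cdot|s,a)$.

**Value functions and Bellman operator.** Write $Pv(s,a)=\int v\,dp(\cdot|s,a)$. The Bellman operator is $\mathcal Tf=R+\gamma P[\sup_af(\cdot,a)]$. Its unique bounded fixed point is $Q^*$, and $V^*=\sup_aQ^*(\cdot,a)$. A policy that is greedy for $f$ loses at most $2H\|f-Q^*\|_\infty$ at every state (Singh and Yee, 1994).

**Mixed smoothness.** For a function with continuous derivatives of the orders shown, let

$$\|f\|_{\rm mix}=\max_{\alpha\in\{0,\dots,r\}^d}\|\partial^\alpha f\|_\infty ,$$

where $r\ge1$ is an integer. For finite $\mathcal A$, we also maximize over the action.

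**Assumption 1.** $\|Q^*\|_{\rm mix}\le1$.

Any larger radius reduces to this one by rescaling the rewards. The rewards and transitions need only be measurable.

**Agent's goal.** The agent must return a policy $\widehat\pi$ with $\|V^*-V^{\widehat\pi}\|_\infty\le\varepsilon$, with probability at least $3/4$. Let $n(\varepsilon)$ be the least number of queries with which some algorithm does so on every MDP satisfying Assumption 1. The *effective dimension* is

$$d_{\rm eff}=\inf\big\{D:\ n(\varepsilon)=\mathcal O(\varepsilon^{-2-D/r})\big\}.$$

## 3. Sparse trigonometric representation

A *sampling operator* with finite node set $X\subset\mathbb T^d$ has the form $\Pi f(z)=\sum_{x\in X}\omega_x(z)f(x)$. Its *Lebesgue constant* is $\Lambda=\sup_z\sum_x|\omega_x(z)|$, which is its norm on bounded functions. It has *accuracy* $\tau$ if $\|f-\Pi f\|_\infty\le\tau\|f\|_{\rm mix}$ for all $f$.

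### 3.1 The obstacle

Each step of fitted value iteration can multiply the error by $\gamma\Lambda$. Over a fixed horizon, a bounded $\Lambda$ costs only a constant factor. A discounted problem needs about $\log(1/\varepsilon)$ steps, so the value of $\Lambda$ affects the rate. We therefore need to know how many nodes each value of $\Lambda$ requires.

### 3.2 Extrapolated convolutions

**Theorem 1.** *Let $k\ge1$ be an integer, let $\eta\in(0,1]$, and let $\tau>0$ be small. The following hold with constants $C,c>0$ depending only on $d,r,k$.*

1. *There is a sampling operator of accuracy $\tau$ with $\Lambda\le1+\eta$ and $|X|\le C\eta^{-d}\tau^{-d/r}$.*
2. *There is a sampling operator of accuracy $\tau$ with*
$$\Lambda\le e^{6k},\qquad |X|\le C\,\tau^{-\frac{d+\max\{d,k\}}{(k+1)r}}.$$
3. *Every sampling operator of accuracy $\tau$ with $\Lambda\le2^{k-2}$ has $|X|\ge c\,\tau^{-d/(2kr)}$.*

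Thus, for $1\le\log\Lambda\le d$, a Lebesgue constant $\Lambda$ divides the dimension by a factor of order $\log\Lambda$, and by no more.

Part 1 is classical oversampling. Related node bounds for hyperbolic crosses appear in Kashin and Temlyakov (1998) and Dai et al. (2019). Our use of part 2 requires that its bound on $\Lambda$ be independent of $d$.

To obtain this, we give each coordinate an independent geometric resolution level with parameter $t$ and average the resulting convolutions. The average has bounded norm and multiplies components of total level $j$ by $t^j$. We then extrapolate from small $t$ to $t=1$. Extrapolating a noise operator is a familiar device on the Boolean cube (see Eskenazis and Ivanisvili, 2020). The proof is in Appendix A.

## 4. Algorithm

We offset a large $\Lambda$ by looking $J$ steps ahead before each fit, an idea also used by Winnicki et al. (2021). Inside the lookahead, actions are discretized by the operator $\Pi_A$ of Theorem 1(1) on $\mathcal A$, with accuracy $\tau$ and $\eta=1/(2H)$. Let $Y$ be its node set. For finite $\mathcal A$, let $Y=\mathcal A$ and let $\Pi_A$ be the identity. Define

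$$\mathcal Bv(s)=\operatorname{clip}\max_a\ \Pi_A\big[(R+\gamma Pv)(s,\cdot)\big](a),$$

where $\operatorname{clip}$ truncates to $[-1,1]$.

> **Algorithm 1: Sparse value iteration with lookahead**
>
> **Input:** a sampling operator $\Pi$ on $\mathcal S\times\mathcal A$ with nodes $X$ and accuracy $\tau$, a depth $J$, and a number of iterations $t_{\max}$.
>
> 1. Set $f_0=0$.
> 2. For $t=0,\dots,t_{\max}-1$:
>    - set $v_t=\operatorname{clip}\max_af_t(\cdot,a)$;
>    - using fresh samples, compute the multilevel estimate $y_t$ of $R+\gamma P\mathcal B^Jv_t$ on $X$ to accuracy $\tau$ (Lemma 7);
>    - set $f_{t+1}=\Pi y_t$.
> 3. Return a policy greedy for $f_{t_{\max}}$.

For finite $\mathcal A$, the operator $\Pi$ is applied to each action separately. The cost is $\widetilde{\mathcal O}(|X||Y|^J\varepsilon^{-2})$. Multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) ensures that the factor $\varepsilon^{-2}$ is paid only once.

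### 4.1 Theoretical guarantees

We start with the cases in which sparse grids achieve their regression rate.

**Theorem 2.** *We have $d_{\rm eff}=1$ in each of the following cases:*

1. *$\mathcal A$ is finite and $\gamma\in(0,1)$ is arbitrary;*
2. *the problem has a fixed finite horizon, and $\|Q_h^*\|_{\rm mix}\le1$ at every stage $h$;*
3. *in addition to Assumption 1, $\mathcal T$ maps the unit ball of $\|\cdot\|_{\rm mix}$ into itself.*

With continuous actions, each step of lookahead adds $d_A$ dimensions. A depth $J$ permits $\log\Lambda\approx J/H$, so the total dimension is of order $Jd_A+dH/J$. Balancing the two terms gives the best order attainable by any algorithm.

**Theorem 3.** *Let $1\le d_A\le d_S$ and $\gamma\in[1/2,1)$, and set $d_\star=\min\{d_S,\sqrt{d_Sd_AH}\}$. For every $r$,*

$$\frac{d_\star}{256}\ \le\ d_{\rm eff}\ \le\ 19\,d_\star .$$

### 4.2 Sharper bounds and comparison with the state of the art

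Theorem 3 leaves room for a large constant-factor saving in the exponent. For long horizons there is no saving in the state dimension.

**Theorem 4.** *Let $d_A\ge1$ and $\gamma\in(0,1)$. For every integer $1\le D\le d_S$,*

$$\big\lceil D\,\gamma^{\,1+\lceil D/d_A\rceil}\big\rceil\ \le\ d_{\rm eff}\ \le\ d_S+d_A .$$

*In particular, $d_{\rm eff}\ge d_S$ whenever $\gamma^{1+\lceil d_S/d_A\rceil}>1-1/d_S$.*

At $\gamma=0.99$, this condition holds for $d_S\le9$ with one scalar action, and for $d_S\le33$ when $d_A\ge d_S/2$. When $d_A\ge d_S$, the theorem gives $d_{\rm eff}\ge\gamma^2d_S$ for every positive discount.

The same construction shows that the dimension-free exponent of Theorem 2(1) cannot be combined with polynomial dependence on the horizon.

**Theorem 5.** *For every finite action set, $n(\varepsilon)\le\widetilde{\mathcal O}(H^C\varepsilon^{-2-d_S/r})$ uniformly in $\gamma$, where $C$ depends only on $d_S$ and $r$. Conversely, for every real $D<d_S$ there is a finite action set for which no bound $n(\varepsilon)\le CH^C\varepsilon^{-2-D/r}$ holds for all $\gamma$ and $\varepsilon$.*

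The exponent in Theorem 5 is the one that Maran et al. (2024) obtained without mixed smoothness. Theorems 2(3) and 4 also show that closure under the Bellman operator, the type of assumption they make, can change the effective dimension from at least $d_S$ to $1$.

The lower bounds in Theorems 3–5 hold even if the transitions are known and the policy has to be good at only one given state. They use a principle of Weisz et al. (2021): a value that depends on a hidden parameter is justified by further play, so the rewards almost never reveal that parameter. Random termination plays a similar role in Wang, Wang and Kakade (2021). The construction for Theorem 3 adapts the rounds and quadratic scores of Weisz et al. (2022).

Quadratic scores lose a constant factor in the exponent, because multiplying oscillations in two variables squares their cost in the mixed norm. For Theorems 4 and 5 we therefore use an *additive* score. The state holds a short claim about a hidden polynomial. The agent defends the claim by writing down restrictions of the polynomial to lines, and the environment extracts a new short claim from them. This is the line-restriction step of interactive proofs (Goldwasser, Kalai and Rothblum, 2008), played by a reward-maximizing prover as in Azar and Micali (2012). We make it satisfy the Bellman equation exactly while using almost all the resolution of every state coordinate.

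## 5. Conclusions and future work

Mixed smoothness of $Q^*$ removes the dimension from the exponent for fixed finite horizons and for finite action sets. With discounting and continuous actions it does not, and the effective dimension has order $\min\{d_S,\sqrt{d_Sd_AH}\}$ in the range of Theorem 3.

**Future work.** We have not matched the constants in Theorem 3, and Theorem 4 leaves a gap of $d_A$ near $\gamma=1$. Our hard instances have rapidly varying rewards and dynamics. It remains open which conditions weaker than that of Theorem 2(3) restore a dimension-free exponent.

## Appendix A. Harmonic analysis

### A.1 The univariate operator

Let $\mathsf D_q(z)=\sum_{|j|\le q}e^{2\pi\mathrm ijz}$. Given $n\ge1$ and $\eta\in(0,1]$, put $q=\lceil n/\eta\rceil$ and $M=2(q+n)+1$, and define

$$U_ng(z)=\frac1M\sum_{i=1}^Mg(i/M)\,\frac{(\mathsf D_q\mathsf D_{q+n})(z-i/M)}{2q+1}.$$

The kernel has degree $2q+n$, and its Fourier coefficients equal $1$ on $[-n,n]$. Averaging over the grid is exact for degrees below $M$. Hence $U_n$ reproduces trigonometric polynomials of degree at most $n$. By Cauchy–Schwarz and the same exactness,

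$$\|U_n\|\le\frac{\sqrt{(2q+1)(2q+2n+1)}}{2q+1}\le1+\eta .$$

Jackson's theorem provides a polynomial of degree $n$ within $C_rn^{-r}\|g^{(r)}\|_\infty$ of $g$. Therefore

$$\|g-U_ng\|_\infty\le3C_rn^{-r}\|g^{(r)}\|_\infty. \tag{1}$$

### A.2 Proof of Theorem 1

**Part 1.** Take $U_n^{\otimes d}$, with $\eta/(2d)$ in place of $\eta$. Its norm is at most $e^{\eta/2}\le1+\eta$, and it has $\mathcal O((n/\eta)^d)$ nodes. Telescoping over the coordinates and using (1) gives accuracy $\mathcal O(n^{-r})$. Choose $n\asymp\tau^{-1/r}$.

**Part 2.** Take $\eta=1/d$ and an integer $b\ge2$. Set

$$G_\ell=U_{b^{\ell+1}},\qquad\Delta_0=G_0,\qquad\Delta_\ell=G_\ell-G_{\ell-1},\qquad E_j=\sum_{\ell_1+\dots+\ell_d=j}\Delta_{\ell_1}\otimes\dots\otimes\Delta_{\ell_d}.$$

The sum defining $E_j$ has $\binom{j+d-1}{j}\le2^{j+d}$ terms, each with at most $j$ nonzero indices. Hence $\|E_j\|\le e\,2^{d+2j}$.

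An operator in one variable commutes with derivatives in the others. Applying (1) one variable at a time therefore gives

$$\|E_jf\|_\infty\le C(j+1)^db^{-rj}\|f\|_{\rm mix},\qquad f=\sum_{j\ge0}E_jf. \tag{2}$$

For $0\le t\le1/8$, summation by parts yields

$$\sum_{j\ge0}t^jE_j=\Big(\sum_{\ell\ge0}(1-t)t^\ell G_\ell\Big)^{\otimes d}.$$

The inner sum is a convex combination, so this operator has norm at most $(1+1/d)^d\le e$. Let $L=\max\{d,k\}$. The terms with $j>L$ have total norm at most $e\,2^{d-L}\le e$. Thus

$$\Big\|\sum_{j\le L}t^jE_j\Big\|\le2e. \tag{3}$$

Let $t_i=i/(8k)$ for $0\le i\le k$. Let $c_i$ be the Lagrange weights for which $\sum_ic_it_i^j=1$ for all $0\le j\le k$. Then

$$\sum_i|c_i|=\sum_i\prod_{j\ne i}\frac{|1-t_j|}{|t_i-t_j|}\le\sum_i\frac{(8k)^k}{i!(k-i)!}\le(16e)^k.$$

Define

$$\Pi=\sum_{i=0}^kc_i\sum_{j\le L}t_i^jE_j.$$

By (3), $\Lambda\le2e(16e)^k\le e^{6k}$. The coefficient of $E_j$ in $\Pi$ equals $1$ for $j\le k$, and is at most $(16e)^k$ in absolute value otherwise. By (2), the accuracy is $\mathcal O(b^{-r(k+1)})$.

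A tensor product of total level $j\le L$ uses $\mathcal O(b^{d+j})$ nodes, so $|X|=\mathcal O(b^{d+L})$. Choose $b\asymp\tau^{-1/(r(k+1))}$.

**Part 3.** Let $\psi_1,\dots,\psi_B:\mathbb T\to[0,1]$ be smooth bumps of height one with disjoint supports and with derivatives up to order $r$ of size $\mathcal O(B^r)$. For $\theta\in[B]^d$, put

$$f_\theta(z)=\Big(\frac1d\sum_i\psi_{\theta_i}(z_i)\Big)^k.$$

Each monomial involves at most $k$ variables, so $\|f_\theta\|_{\rm mix}=\mathcal O(B^{kr})$. Choose $B\asymp\tau^{-1/(kr)}$ so that $\tau\|f_\theta\|_{\rm mix}\le1/2$.

For uniform $\theta$, a given node $x$ has $f_\theta(x)>2^{-k}$ with probability at most $2^dB^{-d/2}$. If $|X|<2^{-d}B^{d/2}$, some $\theta$ therefore has $\|\Pi f_\theta\|_\infty\le\Lambda2^{-k}\le1/4$. Since $\|f_\theta\|_\infty=1$, this contradicts the accuracy of $\Pi$. ∎

## Appendix B. Proofs of the upper bounds

### B.1 Multilevel lookahead

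A vector of estimates has *accuracy* $u$ if its largest absolute error has root mean square at most $u$. We begin with a standard median-of-means bound.

**Lemma 6.** *The means of $M$ distributions with variances at most $\sigma^2$ can be estimated to accuracy $u$ from $\mathcal O(\log(2M)\lceil\sigma^2/u^2\rceil)$ samples of each.*

*Proof.* Let $p=\lceil\log_2M\rceil+2$ and $b=\lceil16\sigma^2/u^2\rceil$. For each distribution, take the median of $2p-1$ averages of $b$ samples. Let $Z$ be the largest squared error multiplied by $b/\sigma^2$.

A median can deviate only if $p$ of the averages do. Chebyshev's inequality gives $\mathbb P(Z>y)\le M(4/y)^p\le(8/y)^p$. Integrating gives $\mathbb EZ\le16$. ∎

The next lemma is a nested multilevel estimate of the kind used by Beck et al. (2023) and Syed and Wang (2023).

**Lemma 7.** *Let $v:\mathcal S\to[-1,1]$ be known, let $X$ be a finite set of state-action pairs, and let $j,\ell\ge0$ be integers. The values of $R+\gamma P\mathcal B^jv$ on $X$ can be estimated to accuracy $2^{-\ell}$ with at most*

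$$C_j\,|X|\log(2|X|)\,\big(|Y|\log(2|Y|)\,(\ell+1)^3\big)^j\,4^\ell$$

*queries.*

*Proof.* The case $j=0$ is Lemma 6. Suppose the claim holds for $j-1$.

For a state $s$ and $i\ge1$, estimate $R+\gamma P\mathcal B^{j-1}v$ on $\{s\}\times Y$ to accuracy $2^{-i-1}$. Then apply $\Pi_A$, maximize and clip. Since $\|\Pi_A\|\le2$, the result $\widehat v_i(s)$ estimates $\mathcal B^jv(s)$ to accuracy $2^{-i}$. The same bound holds for $\widehat v_0=0$.

With $\bar v_i=\mathbb E\widehat v_i$, the target is within $2^{-\ell-1}$ of

$$R+\gamma\sum_{i=1}^{\ell+1}P(\bar v_i-\bar v_{i-1}).$$

To sample the $i$th term, draw a next state $s'$ and compute $\widehat v_i(s')-\widehat v_{i-1}(s')$ with fresh randomness. This sample is unbiased and has second moment at most $9\cdot4^{-i}$. Treat $R$ as the term $i=0$.

Estimate each of the $\ell+2$ terms on $X$ to accuracy $2^{-\ell-1}/(\ell+2)$. The triangle inequality gives total accuracy $2^{-\ell}$. By Lemma 6, term $i$ needs $\mathcal O(\log(2|X|)(\ell+1)^24^{\ell-i})$ samples per node. By induction, each sample costs

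$$\mathcal O_j\big((|Y|\log(2|Y|))^j(\ell+1)^{3(j-1)}4^i\big).$$

Summing over $i$ and over the nodes proves the claim. ∎

### B.2 Convergence of Algorithm 1

**Proposition 8.** *Suppose the Lebesgue constant of $\Pi$ is at most $\Lambda$, and $\varrho:=\Lambda\gamma^{1+J/2}<1$. Set*

$$\tau=\frac{(1-\varrho)\varepsilon}{16H(1+\Lambda(J+1))},\qquad t_{\max}=\Big\lceil\frac{\log(16H/\varepsilon)}{1-\varrho}\Big\rceil .$$

*Then Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $3/4$, using $\widetilde{\mathcal O}(t_{\max}|X||Y|^J\tau^{-2})$ queries.*

*Proof.* Since $\|\Pi_A\|\le1+1/(2H)\le\gamma^{-1/2}$, the map $\mathcal B$ is a $\sqrt\gamma$-contraction. Assumption 1 gives $\|\mathcal BV^*-V^*\|_\infty\le\tau$. With $e_t=\|f_t-Q^*\|_\infty$, it follows that

$$\|\mathcal B^Jv_t-V^*\|_\infty\le\gamma^{J/2}e_t+J\tau.$$

Write $f_{t+1}-Q^*=\Pi(y_t-Q^*)+(\Pi Q^*-Q^*)$. Then

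$$\mathbb Ee_{t+1}\le\varrho\,\mathbb Ee_t+(1+\Lambda(J+1))\tau .$$

As $e_0\le1$, we get $\mathbb Ee_{t_{\max}}\le\varepsilon/(8H)$. Markov's inequality and the bound for greedy policies give the guarantee. Lemma 7 gives the cost. ∎

### B.3 Choice of parameters

**Upper bounds in Theorems 4 and 5.** Take $J=0$ and the operator of Theorem 1(1) with $\eta=1/(2H)$. Then $1/(2H)\le1-\varrho\le1/H$, so $\tau\asymp\varepsilon/H^2$. The cost is $\widetilde{\mathcal O}(H^{d+1}(H^2/\varepsilon)^{2+d/r})$.

**Upper bound in Theorem 3.** If $d_AH\ge d_S$, the preceding bound gives $d_{\rm eff}\le d\le2d_\star$.

Otherwise use Theorem 1(2) with

$$k=\Big\lfloor\sqrt{d_S/(d_AH)}\Big\rfloor\in[1,d],\qquad J=\lceil14kH\rceil .$$

Since $\gamma\le e^{-1/H}$, we have $\varrho\le e^{6k-7k}<1$. Also $|Y|=\mathcal O(\tau^{-d_A/r})$. Hence

$$d_{\rm eff}\le\frac{2d}{k+1}+Jd_A\le4d_\star+15d_\star .$$

**Upper bounds in Theorem 2.** Use Theorem 1(2) with a fixed $k\ge d$. In each case we obtain $d_{\rm eff}\le(d+k)/(k+1)$, and we then let $k\to\infty$.

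1. Take $J=\lceil14kH\rceil$ in Proposition 8. The factor $|Y|^J$ is a constant.
2. Work backward from the last stage with $J=0$. The errors obey $\mathbb Ee_h\le\Lambda\mathbb Ee_{h+1}+(1+\Lambda)\tau$. Over a fixed horizon they remain $\mathcal O(\tau)$, and so does the loss of the greedy policy.
3. Take $J=0$, and let $f_{t+1}$ be a point of the unit ball that is nearest to $\Pi y_t$ in supremum norm, up to $\tau$. Since $\mathcal Tf_t$ lies in the ball, $\|f_{t+1}-\mathcal Tf_t\|_\infty\le2\|\Pi y_t-\mathcal Tf_t\|_\infty+\tau$. Hence $\mathbb Ee_{t+1}\le\gamma\mathbb Ee_t+(2\Lambda+3)\tau$. ∎

## Appendix C. Proofs of the lower bounds

The lower bound in Theorem 2 is the usual one-dimensional testing argument. Send all transitions to one fixed state. Hide a reward bump of height $6\varepsilon$ in one of $\Theta(\varepsilon^{-1/r})$ disjoint intervals of a single action coordinate. For finite actions, use a state coordinate instead: one action has mean zero, and the others have mean $-3\varepsilon$ plus the bump. With rewards in $\{-1,1\}$, finding the bump takes $\Omega(\varepsilon^{-2-1/r})$ queries. For small $\varepsilon$, these instances satisfy the hypotheses of the theorem.

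The other lower bounds share one reduction.

### C.1 Writing games

A *writing game* maintains a context $c$ in a finite set $\mathcal C$ and a word $w$ of $D\le d_S$ letters, each from an alphabet of size $B$. A round has two phases.

- In each step $t=1,\dots,T$, an action $a$ changes the word to a known $w'=w'(c,t,w,a)$.
- The agent then makes a *declaration* $S$. This determines known weights $\lambda(c'|c,w,S)\ge0$ on the next context.

At each step, including the declaration, the action is a tuple of at most $d_A$ symbols from finite alphabets. The *width* of a function of the word and the action is the product of the alphabet sizes of the letters and symbols on which it depends. When $d_A=0$, actions come from a fixed finite set and do not count toward the width.

A hidden random parameter $\theta$ determines a score $W_\theta(c,w)$. Define

$$W^T_\theta=W_\theta,\qquad W^{t-1}_\theta(c,w)=\max_aW^t_\theta(c,w'),\qquad K_\theta(c,w,S)=\sum_{c'}\lambda(c'|c,w,S)\,W^0_\theta(c',w).$$

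**Lemma 9.** *Suppose that the following hold for some $L,\Gamma\ge1$ and $\xi\le1/(8L^2H)$.*

- **(a)** *$1/L\le\gamma^TW_\theta\le W_\theta\le L$, and $\sum_{c'}\lambda(c'|c,w,S)\le\gamma^{T+1}$.*
- **(b)** *$\max_SK_\theta(c,w,S)\le W_\theta(c,w)$. For every fixed $(c,w)$, equality fails with probability at most $\xi$ over $\theta$.*
- **(c)** *For every $\theta,c,t$, the maps $(w,a)\mapsto W_\theta^t(c,w')$ and $(w,S)\mapsto K_\theta(c,w,S)$ are sums of at most $L$ functions, each bounded by $L$ and of width at most $\Gamma$.*

*Let $N=|\mathcal C|(T+1)+1$. Then*

$$n(\varepsilon)\gtrsim\varepsilon^{-2}\xi^{-1}\qquad\text{for some }\varepsilon\asymp(N\Gamma)^{-r},$$

*with constants depending only on $L,d,r$.*

*Proof.* **Part I: a finite MDP.** The states are triples $(c,t,w)$ with $1\le t\le T+1$, together with an absorbing state. For $t\le T$, action $a$ leads to $(c,t+1,w')$. For $t=T+1$, declaration $S$ leads to $(c',1,w)$ with probability $\gamma^{-(T+1)}\lambda(c'|c,w,S)$. The remaining probability goes to the absorbing state. These transitions are valid by (a) and do not depend on $\theta$.

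Fix $0<\kappa\le1/(2L)$. Rewards take values in $\{-1,1\}$. Their mean is zero except at step $T$, where it is

$$\bar R_\theta=\gamma\kappa\big(W_\theta(c,w')-\max_SK_\theta(c,w',S)\big)\in[0,\kappa L].$$

Let $\bar Q_\theta$ be zero at the absorbing state, and set

$$\bar Q_\theta(c,t,w;a)=\kappa\gamma^{T+1-t}W^t_\theta(c,w')\quad(t\le T),\qquad\bar Q_\theta(c,T+1,w;S)=\kappa K_\theta(c,w,S).$$

This function satisfies the Bellman equation. For $t<T$, this follows from the recursion for $W^t_\theta$. For $t=T$, it is the definition of $\bar R_\theta$. For $t=T+1$, it follows from $\max_a\bar Q_\theta(c',1,w;a)=\kappa\gamma^TW_\theta^0(c',w)$.

Thus $\bar Q_\theta$ is the optimal action-value function. By (a), every state with $t=1$ has value at least $\kappa/L$.

**Part II: embedding in the torus.** For each $m$, take a smooth nonnegative partition of unity $(\phi_j^m)_{j\le m}$ on $\mathbb T$ with two properties. Each $\phi_j^m$ equals one on an arc of length $1/(2m)$, and $\sum_j|\partial^i\phi_j^m|\le Cm^i$ for $i\le r$. To *round* $z$ to an alphabet of size $m$ is to draw $j$ with probability $\phi_j^m(z)$.

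A *mode* is a pair $(c,t)$ or the absorbing state, so there are $N$ modes. Given $(s,a)\in\mathcal S\times\mathcal A$, perform the following roundings with independent randomness:

- round $s_1$ to a mode;
- round $2Ns_1$ to the letter $w_1$, and $s_i$ to $w_i$ for $2\le i\le D$;
- round the coordinates of $a$ to the action symbols of that mode, if actions are continuous.

On an arc where the mode is certain, $2Ns_1$ covers the whole circle. Hence every finite state has a representative in $\mathcal S$ that rounds to it with certainty. The same holds for actions.

The continuous MDP rounds the pair, takes one step of the finite MDP, and moves to the representative of the next state. Put $Q_\theta(s,a)=\mathbb E\,\bar Q_\theta(\text{rounded pair})$. At a representative, $\max_aQ_\theta$ equals the finite optimal value. So $Q_\theta$ satisfies the Bellman equation and equals $Q^*$.

Expand $\bar Q_\theta$ in each mode using (c). In each term, the partitions of unity of the unused letters and symbols sum to one. A used letter or symbol with alphabet size $m$ contributes $\mathcal O(m^r)$ to a mixed derivative. The mode and the dilation of $s_1$ together contribute $\mathcal O(N^r)$, because at most $r$ derivatives fall on $s_1$. Therefore

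$$\|Q_\theta\|_{\rm mix}\le CL^2\kappa(N\Gamma)^r.$$

Choose $\kappa\asymp(N\Gamma)^{-r}$ so that Assumption 1 holds, and set $\varepsilon=\kappa/(2L)$.

**Part III: information.** Fix a representative $s_0$ with $t=1$. Consider an algorithm that makes at most $n$ queries, and let it also observe the rounded pairs. Let $\mathbb P_\theta$ be the law of its observations. Let $\mathbb P_0$ be their law in the MDP with the same transitions and all mean rewards zero.

By (b), every fixed policy $\pi$ has average value at most $H\kappa L\xi$ at $s_0$, where the average is over $\theta$. To be $\varepsilon$-optimal, it needs value at least $\kappa/(2L)$. Values are nonnegative, so this happens with probability at most $2L^2H\xi\le1/4$ over $\theta$. Under $\mathbb P_0$ the output is independent of $\theta$, so the same bound applies to it.

The divergence from a fair sign to a sign with mean $x\in[0,1/2]$ is $-\frac12\log(1-x^2)\le x^2$. By the chain rule and (b), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ over $\theta$ is at most $n\kappa^2L^2\xi$. Pinsker's and Jensen's inequalities then bound the average success probability by

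$$\tfrac14+\sqrt{n\kappa^2L^2\xi/2}.$$

This reaches $3/4$ only if $n\ge1/(2\kappa^2L^2\xi)$. ∎

### C.2 Lower bound in Theorem 3

**The game.** Set

$$k=\Big\lceil\sqrt{d_S/(d_AH)}\Big\rceil,\qquad q=\lfloor d_S/k\rfloor,\qquad D=kq\ge d_S/2.$$

Split $[D]$ into groups $G_1,\dots,G_k$ of size $q$. For $x\subseteq[D]$, define

$$\Phi(x)=\prod_{g=1}^k\Big(\frac{1+(|x\cap G_g|/q)^2}{2}\Big)^8 .$$

The function $y\mapsto\log\frac{1+y^2}2$ is increasing and convex on $[0,1]$. Consequently $\Phi$ is increasing, $\Phi([D])=1$, and

$$\Phi(x)\Phi(x')\le\Phi(x\cup x')\Phi(x\cap x'). \tag{4}$$

Convexity also gives $\frac{1+y^2}2\le2^{y-1}$. Thus $\Phi(x)\le2^{-4k}$ whenever $|x|\le D/2$.

Let $\theta$ be uniform in $[B]^D$, and put $x(w)=\{i:w_i=\theta_i\}$. The score is $W_\theta(c,w)=\Phi(x(w))$.

Both the contexts and the declarations are the sets $S\subseteq[D]$ with $|S|\le D/2$. Declaring $S$ leads to context $S$ with weight $\Phi(S)$. In context $S$, the letters in $S$ are frozen and the others are rewritten.

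To schedule the writing, split each group into $\lceil q/(kd_A)\rceil$ blocks of at most $kd_A$ letters. Each step rewrites the unfrozen letters of one block. Each action symbol encodes $k$ letters, so its alphabet has size $B^k$.

**Condition (a).** We have $q/(kd_A)\le d_S/(k^2d_A)\le H$ and $H\ge2$. Hence $T+1\le k(H+2)\le2kH$. Since $\gamma\ge4^{-1/H}$ for $\gamma\ge1/2$,

$$\gamma^{T+1}\ge2^{-4k}\ge\Phi(S).$$

The score lies in $[2^{-8k},1]$.

**Condition (b).** Write $x=x(w)$. It is best to write the letters of $\theta$, so $W_\theta^0(S,w)=\Phi(x\cup S^c)$. By (4),

$$K_\theta(c,w,S)=\Phi(S)\Phi(x\cup S^c)\le\Phi(x\cap S)\le\Phi(x).$$

If $|x|\le D/2$, the declaration $S=x$ gives equality. We may therefore take $\xi=2^DB^{-D/2}$.

**Condition (c).** Each $W^t_\theta$ equals $\Phi$ evaluated at the current agreement set together with the positions still to be rewritten. It is a polynomial in the agreement indicators, of degree at most $16$ in each group.

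A block lies inside one group. So a monomial involves at most $16k$ stored letters and at most $16$ action symbols, and its width is at most $B^{32k}$. The terms of $K_\theta$ have width $\mathcal O(B^{16k})$. The numbers $L$ and $N$ do not depend on $B$.

Let $B\to\infty$. Lemma 9 gives $n(\varepsilon)\gtrsim\varepsilon^{-2}B^{D/2}$ with $\varepsilon\asymp B^{-32kr}$. Since $k\le2\max\{1,\sqrt{d_S/(d_AH)}\}$,

$$d_{\rm eff}\ge\frac D{64k}\ge\frac{d_S}{128k}\ge\frac{d_\star}{256}.\qquad∎$$

### C.3 Lower bound in Theorem 4

**Parameters.** Let $T=\lceil D/d_A\rceil$ and $m=\lceil D\gamma^{T+1}\rceil$, so that $(m-1)/D<\gamma^{T+1}$. Fix a degree $\ell>D$. Choose an integer $M>\ell$ so large that

$$\eta=\frac\ell M,\qquad\rho=\frac{m-1}D+\eta\qquad\text{satisfy}\qquad\frac\rho{1-\eta}\le\gamma^{T+1}. \tag{5}$$

Put $b=\rho\eta/(1-\eta-\rho)>0$. This choice gives

$$\frac\rho{1-\eta}(b+\eta)=b. \tag{6}$$

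Let $\mathbb F$ be a large finite field. Choose distinct nonzero elements $\zeta_1,\dots,\zeta_M$, and let $v_j=(1,\zeta_j)$ for $j\le D$. The hidden parameter $\theta$ is a uniformly random bivariate polynomial over $\mathbb F$ of total degree at most $\ell$.

**The game.** A context is a *claim* $c=(x,y)\in\mathbb F^2\times\mathbb F$. Its truth value is $\chi(c)=\mathbf 1\{\theta(x)=y\}$.

A letter is a univariate polynomial of degree at most $\ell$ with zero constant term, so $B=|\mathbb F|^\ell$. Each step rewrites up to $d_A$ letters, one per action symbol, and each letter is rewritten once per round. In context $(x,y)$, the letter $w_j$ makes the $M$ claims

$$c_{ji}=\big(x+\zeta_iv_j,\ y+w_j(\zeta_i)\big),\qquad i\le M.$$

The score is

$$W_\theta(c,w)=b+\frac1{DM}\sum_{j\le D}\sum_{i\le M}\chi(c_{ji}).$$

A declaration is a set $S\subset[D]\times[M]$ of size $\rho DM=(m-1)M+D\ell$. Each $(j,i)\in S$ adds weight $1/((1-\eta)DM)$ to the context $c_{ji}$.

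**Condition (a).** The total weight is $\rho/(1-\eta)\le\gamma^{T+1}$ by (5). The score lies in $[b,b+1]$.

**Condition (b).** The claim $c_{ji}$ is true exactly when $\zeta_i$ is a root of

$$g_j(Z)=y+w_j(Z)-\theta(x+Zv_j).$$

Call $w_j$ *right* if $g_j$ is the zero polynomial. A letter that is not right makes at most $\ell$ true claims.

The constant term of $g_j$ is $y-\theta(x)$, and its other coefficients can be set freely through $w_j$. If $c$ is true, the agent can write a right letter. If $c$ is false, no letter is right, but the agent can arrange that $\zeta_1,\dots,\zeta_\ell$ are roots. Therefore

$$W^0_\theta(c,w)=b+\eta+(1-\eta)\chi(c).$$

Combining this with (6) gives

$$K_\theta(c,w,S)=b+\frac1{DM}\sum_{(j,i)\in S}\chi(c_{ji})\le W_\theta(c,w). \tag{7}$$

If fewer than $m$ letters are right, at most $(m-1)M+D\ell$ claims are true. Some declaration then contains all of them and gives equality in (7).

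It remains to bound the probability that $m$ given letters are right. The homogeneous components $\theta_i$ of $\theta(x+\cdot)$ are independent and uniform. The coefficient of $Z^i$ in $\theta(x+Zv_j)$ is $\theta_i(1,\zeta_j)$.

For $D<i\le\ell$, these $m$ numbers are values of a uniform univariate polynomial of degree at most $i$ at distinct points. They are therefore independent and uniform. So the probability is at most $|\mathbb F|^{-m(\ell-D)}$, and we may take

$$\xi=2^D|\mathbb F|^{-m(\ell-D)}.$$

**Condition (c).** In a fixed context, the score is a sum of functions of one letter each. Maximizing over some of the letters preserves this form. By (7), $K_\theta$ is a sum of functions of one letter and the declaration. The number of declarations does not depend on $\mathbb F$. Thus $L=\mathcal O(1)$, $\Gamma\asymp|\mathbb F|^\ell$ and $N\asymp|\mathbb F|^3$.

Let $|\mathbb F|\to\infty$. Lemma 9 gives $n(\varepsilon)\gtrsim\varepsilon^{-2}|\mathbb F|^{m(\ell-D)}$ with $\varepsilon\asymp|\mathbb F|^{-(\ell+3)r}$. Hence

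$$d_{\rm eff}\ge m\,\frac{\ell-D}{\ell+3}.$$

The number $m$ does not depend on $\ell$. Letting $\ell\to\infty$ proves $d_{\rm eff}\ge m$. ∎

### C.4 Lower bound in Theorem 5

Use the game of Section C.3 with $d_S$ letters, $m=d_S$, $M=4d_S\ell$ and $|\mathbb F|=2^s$. Then $\eta=1/(4d_S)$ and $\rho/(1-\eta)\le1-1/(2d_S)$.

Let $\mathcal A$ be the set of declarations, which does not depend on $s$. During writing, map it onto $\{0,1\}$. Each letter is a string of $s\ell$ bits, and we now write one bit per step. Thus $T=d_Ss\ell$.

Choose the discount so that $H=2d_S(T+1)$. Then $\gamma^{T+1}\ge1-1/(2d_S)$, so (a) holds with $L$ independent of $s$. The functions $W^0_\theta$ and $K_\theta$ are unchanged, so (b) holds with the same $\xi$. Maximizing over unwritten bits preserves additivity across letters, so (c) holds with $\Gamma=2^{s\ell}$.

Finally, $N\asymp s\,2^{3s}$, and $H\xi\to0$ as $s\to\infty$. Lemma 9 therefore applies with $\varepsilon\asymp(s\,2^{s(\ell+3)})^{-r}$ and yields

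$$n(\varepsilon)\ge\varepsilon^{-2-\frac{d_S}r\cdot\frac{\ell-d_S}{\ell+3}+o(1)},\qquad H=\mathcal O(\log(1/\varepsilon)).$$

Along this sequence, every polynomial in $H$ is $\varepsilon^{-o(1)}$. Given $D<d_S$, choose $\ell$ with $d_S(\ell-d_S)/(\ell+3)>D$. ∎
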